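\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\dBL}{d_{\rm BL}}
\newcommand{\seff}{\sigma_{\rm eff}}
\newcommand{\xiC}{\widehat\xi_{\rm CCC}}
\newcommand{\tA}{\widetilde\theta_{n,K}}
\newcommand{\tS}{\widehat\theta_{n,K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}

\title{SAFE: Subsample Aggregation for Efficiency, and a Converse to the Convolution Theorem inside Convex Models}
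\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the convolution theorem, the limit law of a regular estimator is the efficient normal law plus independent noise.
For Chatterjee's correlation, this noise was recently removed by increasing local replication.
We show that it can be removed for general parameters and general estimators.
Consider a convex model for i.i.d.\ data in which some estimator has a root-$n$ limit law, uniformly over the model.
The law may be unknown, biased, non-normal and without moments.
From this estimator we build another, called SAFE, which attains the semiparametric information bound at every interior point where the parameter is Fr\'echet differentiable in Hellinger distance.
No rate condition on nuisance estimators and no formula for the efficient influence function is needed.
When the initial estimator is regular against all local chi-square perturbations, subsample aggregation alone suffices and no knowledge of the model is used.
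Two examples based on Chatterjee's correlation at smoothness $1/4$ show that an efficient estimator need not exist if the convergence is not uniform, or if the model is curved.
\end{abstract}

\section{Introduction}
Chatterjee's rank correlation $\xiC$ \citep{chatterjee2021} is a root-$n$ estimator that misses the information bound $\seff^2$ of a fully nonparametric model.
\citet{ngou2026} located the loss. Under local regularity conditions they obtained
\[
n\Var(\xiC)\to\seff^2+9\nu,\qquad
n\Var(\widehat\xi_{B,K})\to\seff^2+\frac{18\nu}{K-1},
\]
where their estimator $\widehat\xi_{B,K}$, called BRACE, compares ranks within blocks of size $K$.
The excess is the variance of a canonical second-order term, and replication drives it to zero.

The first of these limits is an instance of the convolution theorem \citep{hajek1970,bkrw1993}: every regular estimator $T_n$ of a differentiable parameter $\theta$ satisfies
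\[
\sqrt n\{T_n-\theta(P)\}\Rightarrow N(0,\seff^2)*M_P
\]
for some law $M_P$. The theorem does not say that $M_P$ can be removed.
In regular parametric models a one-step update removes it.
In infinite-dimensional models the bound can be unattainable, and efficient estimators are usually constructed one functional at a time.
The BRACE calculation raises a general question. Does the existence of a regular estimator already imply the existence of an efficient one?

We prove that it does in the interior of a convex model, when regularity is uniform.
Suppose only that $\sqrt n\{T_n-\theta(P)\}$ converges in distribution uniformly over the model.
Theorem~\ref{thm:converse} then gives a single estimator $\widehat\theta_n$ with
\begin{equation}
\sqrt n\{\widehat\theta_n-\theta(P)\}
=\frac1{\sqrt n}\sum_{i=1}^n\psi_P(Z_i)+o_p(1)
\label{eq:efficient}
\end{equation}
at every interior $P$ where $\theta$ is Fr\'echet differentiable. Here $\psi_P$ is the canonical gradient.
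For a H\"older ball of densities on a cube, every positive density with norm below the radius is interior.
The model may also impose linear constraints, such as known margins or symmetry.
Under additional compactness and uniform differentiability conditions, the implication becomes an equivalence.

We call the construction SAFE, for subsample aggregation for efficiency.
It treats $T_n$ as a black box and removes three kinds of error.
The first consists of canonical interactions of all orders, which generalize the finite-replication term of BRACE. Aggregation over subsamples of size about $n/K$ reduces them to relative order $K^{-1/2}$.
The second is a root-$n$ bias, which cancels between two subsample sizes.
The third is a sample mean of a function that may change with $n$, and it survives aggregation.
We show by duality that, in a convex model, this function is close to one whose expectation is almost constant over the whole model. It can therefore be learned and subtracted as a control variate.

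Three strands of earlier work bear on this result.
The first removes the efficiency gap of particular nearest-neighbour statistics.
Matching with a fixed number of neighbours is inefficient \citep{abadie2006}, whereas bias-corrected matching with a growing number is efficient \citep{lin2023}.
\citet{berrett2019} obtained the corresponding result for entropy.
For Chatterjee's coefficient, \citet{klein2025} derived the bound, and \citet{ngou2026} and \citet{dette2026} attain it by blocks and by cross-fitting, respectively.
These arguments all use the form of the functional.

A second strand concerns subsampling.
Bagging damps the higher Hoeffding components of a statistic \citep{efron1981,friedman2007}, a fact that underlies the normal limit of random forests \citep{wager2018}.
\citet{minsker2024} showed that a robust location estimate of all subsample means is efficient for the population mean.
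We apply that device to an arbitrary estimator, together with the extrapolation of \citet{schucany1971}.
Our correction step uses the duality between bias and modulus of continuity that is familiar for linear functionals on convex classes \citep{donoho1991,hirshberg2021}.

A third strand studies unattainable bounds.
\citet{bickel1988} and \citet{ritov1990} showed that a differentiable functional need not be estimable at rate root-$n$, and \citet{cai2006} studied the cost of efficiency for quadratic functionals over rough classes.
Our counterexamples use the random perturbations and successive approximation of \citet{ritov1990}, in models where regular estimators do exist.

The closest general results are due to \citet{klaassen1987} and \citet{vdv1991}.
Klaassen, following \citet{schick1986}, characterized attainability by the existence of a consistent and root-$n$ unbiased estimator of the efficient influence function. This condition must then be verified in each problem, and it is not weaker than the conclusion. Our estimate of the influence function uses his idea of inserting one extra observation.
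Van der Vaart showed that regularity, with a joint convergence condition, forces the parameter to be differentiable, so that the bound is finite.
We know of no earlier general result that deduces attainability of the bound, in infinite-dimensional models, from the existence of a regular estimator. All proofs are in the appendix.

\section{Subsample aggregation}
\label{sec:method}
Let $Z_1,\ldots,Z_n$ be i.i.d.\ with law $P$ on a space with a countably generated $\sigma$-field, and let $\Pn$ be their empirical measure.
Write $Pf=\int f\,dP$, $\|f\|_P^2=Pf^2$ and $\sd_P(f)=\|f-Pf\|_P$, and let $L_2^0(P)$ be the mean-zero part of $L_2(P)$.
For each $k$, let $T_k$ be a measurable estimator of a real parameter $\theta$ from $k$ observations.

Suppose for a moment that $T_m$ is symmetric and square integrable, and let $v_j$ be the variance of its Hoeffding component of order $j$.
Its average $\overline T$ over all subsamples of size $m=n/K$ satisfies
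\[
n\Var(\overline T)\le mv_1+\frac1K\sum_{j\ge2}mv_j .
\]
This has the shape of the BRACE variance formula.
A limit law gives no control of moments, so we aggregate through a bounded score. Define
\[
\kappa_k(z_1,\ldots,z_k;t)=\frac1{k!}\sum_{\pi}
\tanh\bigl[\sqrt k\{T_k(z_{\pi(1)},\ldots,z_{\pi(k)})-t\}\bigr],
\]
where $\pi$ ranges over permutations, and for $k\le\ell\le n$ put
\[
M_{k,\ell}(t)=\binom\ell k^{-1}\sum_{S\subset\{1,\ldots,\ell\},\,|S|=k}\kappa_k(Z_S;t).
\]
This function decreases strictly from $1$ to $-1$. Let $A_{k,\ell}$ be its zero.
For an integer $100\le K\le n$, set $m=\lfloor n/K\rfloor$ and $N=\lfloor n/\sqrt K\rfloor$. The lower limit on $K$ only ensures $8m\le N$.
The aggregated estimator is
\begin{equation}
\tA=2A_{4m,n}-A_{m,n}.
\label{eq:agg}
\end{equation}
Its influence function is estimated, up to an additive constant, from the pilot sample $Z_1,\ldots,Z_N$ by $\widehat\Phi=2\widehat\varphi_{4m}-\widehat\varphi_m$, where
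\[
\widehat\varphi_k(z)=\frac{-k}{M_{k,N}'(A_{k,N})}\binom N{k-1}^{-1}
\sum_{S\subset\{1,\ldots,N\},\,|S|=k-1}\kappa_k(z,Z_S;A_{k,N}).
\]

Aggregation does not remove linear terms.
On a Lipschitz ball of densities on $[0,1]$, for instance, adding $k^{-1}\sum_{i\le k}\cos(2\pi kZ_i)$ to the sample mean changes its bias by $O(1/k)$ and increases its asymptotic variance by $1/2$.
To remove such a term we use the model.

Let $\cP$ be a convex set of laws. For $0<\tau\le1$, define
\[
\cP_\tau=\{P\in\cP:\ P+\tau(Q-Q')\in\cP\text{ for all }Q,Q'\in\cP\}.
\]
We call $P$ \emph{interior} if it belongs to some $\cP_\tau$. In that case $Q\le(1+1/\tau)P$ for all $Q\in\cP$.
Fix an interior law $\mu$ and a constant $c$ with $Q\le c^2\mu$ for all $Q\in\cP$.
The spaces $L_2(P)$ at interior points then coincide with $L_2(\mu)$ and have equivalent norms. The seminorm
\[
\osc(f)=\sup_{Q,Q'\in\cP}(Qf-Q'f)
\]
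is continuous on this space and bounds the bias of $\Pn f-\mu f$ as a control variate.

Choose a dense sequence $(b_j)$ in $L_2(\mu)$ with $|b_j|\le j$, and let $s_j$ be the empirical standard deviation of $b_j$ on the pilot sample.
Among pairs $(j,f)$ with $j\le N^{1/8}$ and $f\in\{b_1,b_2,\ldots\}$, let $(\widehat\jmath,\widehat f)$ be the first, in a fixed enumeration, that comes within $1/n$ of the infimum of
\begin{equation}
s_j+c\,\|\widehat\Phi-f-b_j\|_\mu+\sqrt n\,\osc(f).
\label{eq:criterion}
\end{equation}
The first two terms estimate an upper bound for $\sd_P(\widehat\Phi-f)$, and the third is the scaled bias.
The SAFE estimator is
\begin{equation}
\tS=\tA-\frac1{n-N}\sum_{i>N}\{\widehat f(Z_i)-\mu\widehat f\}.
\label{eq:safe}
\end{equation}
The parameter $\theta$ enters this definition only through the estimators $T_k$.

\section{Efficiency and inference}
\label{sec:efficiency}
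Put $\chi(Q,P)=\|dQ/dP-1\|_P$, with value $\infty$ unless $Q\ll P$.
When $P$ is interior, $\chi(\cdot,P)$ is equivalent on $\cP$ to the Hellinger distance from $P$.
Let $L_{k,Q}$ be the law of $\sqrt k\{T_k-\theta(Q)\}$ under $Q^k$.
We measure weak convergence by $\dBL(L,L')=\sup|Lf-L'f|$, the supremum being over $1$-Lipschitz $f$ with $|f|\le1$.

\begin{condition}[Local regularity on $\cQ$]
\label{cond}
The parameter $\theta$ is defined on a set of laws $\cQ$ containing $P$, and the following hold.

{\rm(i)} It is differentiable at $P$ on $\cQ$: for some $\psi\in L_2^0(P)$,
\[
\theta(Q)-\theta(P)=Q\psi+o\{\chi(Q,P)\}\qquad\text{as }\chi(Q,P)\to0,\ Q\in\cQ .
\]

{\rm(ii)} For some law $L_P$ on the real line,
\[
\delta_m=\sup_{k\ge m}\ \sup_{Q\in\cQ:\,\chi(Q,P)\le k^{-1/2}}\dBL(L_{k,Q},L_P)\to0 .
\]
\end{condition}

Both parts are uniform over local balls, and so are stronger than their versions along fixed paths.
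Part (i) holds whenever the remainder is quadratic in $\chi$.
Call $K=K_n$ \emph{admissible} if
\[
K_n\to\infty,\qquad m=\lfloor n/K_n\rfloor\to\infty,\qquad K_n\delta_m^2\to0 .
\]
Every sequence that diverges slowly enough is admissible.

At an interior point of a convex model, the tangent space $\cT_P$ is the closure in $L_2(P)$ of the linear space
$\{R\,d(Q-Q')/dP:R>0,\ Q,Q'\in\cP\}$.
The canonical gradient $\psi_P$ is the projection of $\psi$ onto $\cT_P$.
In the unrestricted model $\cT_P=L_2^0(P)$ and $\psi_P=\psi$.
The information bound is $\seff^2=\|\psi_P\|_P^2$.
We call an estimator \emph{efficient} at $P$ if it satisfies \eqref{eq:efficient}. This is equivalent to regularity along paths with limit $N(0,\seff^2)$ \citep[Lemma~25.23]{vdv1998}.

The first result makes no assumption on the shape of $\cQ$. With $\cQ=\{P\}$, it shows that any estimator with a root-$n$ limit law can be linearized.

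\begin{proposition}[Linearization]
\label{prop:linear}
Assume Condition~\ref{cond}, and let $K\to\infty$ and $m\to\infty$.
There are nonrandom $\Phi_n\in L_2^0(P)$ with $\|\Phi_n\|_P=O(1)$ and $\|\Phi_n\|_\infty=O(\sqrt m)$ such that
\begin{gather}
\sqrt n\{\tA-\theta(P)\}=\sqrt n\,\Pn\Phi_n+O_p(K^{-1/2}+K^{1/2}\delta_m),
\label{eq:linear}\\
\sd_P(\widehat\Phi-\Phi_n)=o_p(1).
\label{eq:ifest}
\end{gather}
If $K_n$ is admissible, then also
\begin{equation}
\eta_n=\sup\bigl\{\sqrt n\,|Q(\Phi_n-\psi)|:\ Q\in\cQ,\ \chi(Q,P)\le n^{-1/2}\bigr\}\to0 .
\label{eq:orth}
\end{equation}
Expansion \eqref{eq:linear} remains valid if each $M_{k,n}$ in \eqref{eq:agg} is computed from $K^2$ independent, uniformly drawn subsets.
\end{proposition}

By \eqref{eq:orth}, the residual $\Phi_n-\psi$ is nearly orthogonal to all local directions in $\cQ$.
If every direction is available, the residual vanishes. In a convex model, it is close to a valid control variate.

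\begin{theorem}[Removal of the convolution noise]
\label{thm:local}
Let $K_n$ be admissible.

{\rm(a)} If Condition~\ref{cond} holds on $\cQ=\{Q:\chi(Q,P)\le1\}$, then $\widetilde\theta_{n,K_n}$ satisfies \eqref{eq:efficient} with $\psi_P=\psi$.

{\rm(b)} If $\cP$ is convex, $P\in\cP_\tau$, and Condition~\ref{cond} holds on $\cQ=P+\tau(\cP-\cP)$, then $\widehat\theta_{n,K_n}$ is efficient at $P$ in $\cP$.

In either case, the remainder $R_{n,K}$ in \eqref{eq:efficient} for a fixed $K$ satisfies
\[
\lim_{K\to\infty}\limsup_{n\to\infty}P^n(|R_{n,K}|>\varepsilon)=0\qquad\text{for every }\varepsilon>0 .
\]
\end{theorem}

Part (a) uses no model. Since $\tA$ does not depend on the values of $\theta$ away from $P$, its hypothesis may be checked with $\theta(Q)$ replaced by $\theta(P)+Q\psi$.

Admissibility depends on $P$.
Uniform convergence supplies both Condition~\ref{cond}(ii) and one sequence $K_n$ for all $P$, which gives the main result.

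\begin{theorem}[Converse to the convolution theorem]
\label{thm:converse}
Let $\cP$ be a convex model with an interior point, and let $\theta:\cP\to\mathbb R$.

{\rm(a)} Suppose that, for some estimators $T_k$ and some laws $L_Q$,
\begin{equation}
\sup_{Q\in\cP_\tau}\dBL(L_{k,Q},L_Q)\to0\qquad\text{for every }\tau\in(0,1].
\label{eq:uniform}
\end{equation}
Then there is a sequence $K_n$ such that $\widehat\theta_{n,K_n}$ is efficient at every interior point at which $\theta$ is differentiable on $\cP$.

{\rm(b)} Suppose that $\cP$ is totally bounded in total variation. Suppose also that, for each $\tau$, the parameter is differentiable on $\cP$ uniformly over $P\in\cP_\tau$, and $\{\psi_P:P\in\cP_\tau\}$ is relatively compact in $L_2(\mu)$.
Then some estimator satisfies \eqref{eq:efficient} uniformly on every $\cP_\tau$ if and only if some estimator satisfies \eqref{eq:uniform} with $\{L_Q:Q\in\cP_\tau\}$ tight for every $\tau$.
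\end{theorem}

If the convergence in \eqref{eq:uniform} has a polynomial rate, the proof shows that $K_n=\max(100,\lceil\log n\rceil)$ can be used.
For H\"older balls of densities, the theorem says that efficiency at interior points never needs more smoothness than a uniform root-$n$ limit law does, whatever the differentiable functional.

We next check that Theorem~\ref{thm:local}(a) covers the motivating example.
Let $(X,Y)\sim P$ have continuous margins, put $U=F_X(X)$ and $V=F_Y(Y)$, and let $G_u$ be the conditional distribution function of $V$ given $U=u$.
Write $\|\cdot\|_2$ for the norm of $L_2[0,1]$ and $H(v)=\E G_U(v)^2$. Chatterjee's coefficient is $\xi=6\int_0^1H-2$. With the response ranks $R_i$ listed in the order of $X$, its estimator is
\[
\xiC=1-\frac3{n^2-1}\sum_{i<n}|R_{i+1}-R_i| .
\]
The nonparametric canonical gradient \citep{klein2025,ngou2026} is
\[
\psi_\xi(u,v)=6\Bigl\{2\int_v^1G_u-\|G_u\|_2^2+H(v)-2\int_0^1H\Bigr\}.
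\]
Put $\Gamma_u(s,t)=G_u(s\wedge t)-G_u(s)G_u(t)$ and $\nu=4\,\E\iint\Gamma_U^2$.

\begin{proposition}[Regularity of Chatterjee's estimator]
\label{prop:chatterjee}
Suppose that $\|G_u-G_{u'}\|_2=o(|u-u'|^{1/4})$ uniformly as $|u-u'|\to0$.
For all laws $Q_n$ with $\chi(Q_n,P)\le n^{-1/2}$,
\[
\sqrt n\{\xiC-\xi(P)-Q_n\psi_\xi\}\Rightarrow N(0,\|\psi_\xi\|_P^2+9\nu)\qquad\text{under }Q_n^n .
\]
Hence \eqref{eq:agg}, applied to $\xiC$ with an admissible $K_n$, attains the nonparametric bound at $P$.
\end{proposition}

For $Q_n=P$, asymptotic normality about the mean is due to \citet{linhan2022}, and this form of the variance to \citet{ngou2026}.

\subsection{Variance estimation}
The pilot sample also yields standard errors.
Let $\widehat\sigma^2$ be the empirical variance of $\widehat\Phi-\widehat f$ over $Z_{N+1},\ldots,Z_n$, with $\widehat f=0$ in the setting of Theorem~\ref{thm:local}(a).

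\begin{theorem}[Standard errors]
\label{thm:variance}
Under either part of Theorem~\ref{thm:local}, $\sd_P(\widehat\Phi-\widehat f-\psi_P)\to_p0$ and $\widehat\sigma^2\to_p\seff^2$.
When $\seff>0$, Wald intervals with standard error $\widehat\sigma/\sqrt n$ attain their nominal level asymptotically.
\end{theorem}

\section{Critical regime}
\label{sec:critical}
Chatterjee's coefficient at smoothness $1/4$ marks the limits of Theorem~\ref{thm:converse}.
Write $[f]=\sup_{u\ne u'}|f(u)-f(u')|/|u-u'|^{1/4}$.
Let $\cF$ consist of the functions on $[0,1]$ with
\[
\int_0^1f=0,\qquad [f]<\tfrac12,\qquad
|f(u)-f(u')|=o(|u-u'|^{1/4})\ \text{ uniformly}.
\]
For $f\in\cF$, let $P_f$ be the copula with density $1+f(u)(1-2v)$, for which $\xi(P_f)=\|f\|_2^2/5$. Define
\[
\cP^{(1)}=\{P_f:f\in\cF\},\qquad
\cP^{(2)}=\bigl\{P_f\otimes{\rm Bernoulli}\{\tfrac12+\xi(P_f)\}:f\in\cF\bigr\}.
\]
The second model adds an independent binary observation $B$ to each pair. It is a smooth but curved image of the first.

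\begin{theorem}[Regular estimation without efficient estimation]
\label{thm:sharp}
\leavevmode

{\rm(a)} The model $\cP^{(1)}$ is convex and all its points are interior. At every point, $\xi$ and $\xiC$ satisfy Condition~\ref{cond} on $\cP^{(1)}$, with a centred normal limit.
Nevertheless, any estimator of $\xi$ that is asymptotically linear, with a square-integrable influence function, at every Lipschitz $f\in\cF$ fails to be root-$n$ consistent at some $f\in\cF$.

{\rm(b)} In $\cP^{(2)}$, the parameter $\xi$ is differentiable everywhere, and the estimator $\Pn B-1/2$ has a root-$n$ normal limit uniformly over the model.
Nevertheless, any estimator that is efficient at every Lipschitz $f\in\cF$ fails to be root-$n$ consistent at some $f\in\cF$.
\end{theorem}

Part (a) shows that regularity at each point cannot replace \eqref{eq:uniform}.
On $\cP^{(1)}$, the fixed-$K$ estimators approach the bound at every point as $K$ grows, but no estimator reaches it at all points.
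It also shows that exact efficiency for $\xi$ has a price.
Every estimator that is efficient at all Lipschitz copula densities loses the root-$n$ rate at some copula where Chatterjee's estimator keeps it.
Part (b) shows that Theorem~\ref{thm:converse} does not extend to smooth images of convex models.

\section{Discussion}
In the interior of a convex model, the noise in the convolution theorem can be removed from any uniformly regular estimator of a differentiable parameter.
To prove that the bound is attainable there, it is therefore enough to prove a uniform limit theorem for any convenient estimator.
Conversely, if the bound cannot be attained throughout the interior, no estimator has a uniform root-$n$ limit law. This is the case for $\xi$ on $\cP^{(1)}$.
Vector parameters can be treated coordinatewise.

The aggregated estimator needs only $2K^2$ evaluations of the initial estimator on subsamples.
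The correction step is an existence construction, and we make no claim about its computational cost or finite-sample accuracy.
Boundary points and curved models are covered only under the unrestricted regularity of Theorem~\ref{thm:local}(a). Dependent observations are not treated.

\appendix
\section{Proof of Proposition~\ref{prop:linear}}

\begin{lemma}
\label{lem:hoeffding}
Let $h$ be a symmetric kernel of order $k$ with $|h|\le1$, and let $U_\ell h$ be its U-statistic on $\ell\ge2k$ observations from $P$. Put
\[
h^{(1)}(z)=\sqrt k\{\E h(z,Z_2,\ldots,Z_k)-P^kh\},\qquad
\widehat h(z)=\sqrt k\,U_\ell\{h(z,\cdot)\}.
\]
Then $\|h^{(1)}\|_P\le1$, and the following hold.

{\rm(i)} $\Var(U_\ell h)\le k/\ell$ and $\E(U_\ell h-P^kh-\sqrt k\,\mathbb P_\ell h^{(1)})^2\le(k/\ell)^2$.

{\rm(ii)} $\E\,\sd_P^2(\widehat h-h^{(1)})\le2k/\ell$.

{\rm(iii)} If $s=\sqrt k\,\chi(Q,P)\le1$, then $|Q^kh-P^kh-\sqrt k\,Qh^{(1)}|\le s^2$.
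\end{lemma}

\begin{proof}
Write $h=P^kh+\sum_{j=1}^k\sum_{|S|=j}h_j(Z_S)$ with canonical kernels $h_j$, and put $v_j=\binom kjP^jh_j^2$.
Then $\sum_jv_j\le1$, $h^{(1)}=\sqrt k\,h_1$ and $\|h^{(1)}\|_P^2=v_1$.
The components $\binom kjU_\ell h_j$ of $U_\ell h$ are orthogonal, with variances $v_j\binom kj/\binom\ell j\le v_j(k/\ell)^j$. This gives (i).

Up to a term free of $z$, the difference $\widehat h(z)-h^{(1)}(z)$ equals
$\sqrt k\sum_{j\ge2}\binom{k-1}{j-1}U_\ell\{h_j(z,\cdot)\}$.
The summands are orthogonal. Since $k\binom{k-1}{j-1}=j\binom kj$, their second moments, integrated over $z\sim P$, are
\[
jv_j\binom{k-1}{j-1}\Big/\binom\ell{j-1}\le jv_j(k/\ell)^{j-1}\le2v_jk/\ell .
\]
This gives (ii).
For (iii), let $g=dQ/dP-1$. The variable $\prod_{i\le k}\{1+g(Z_i)\}-1-\sum_{i\le k}g(Z_i)$ has second moment $(1+s^2/k)^k-1-s^2\le s^4$ under $P^k$. Multiply it by $h$ and apply Cauchy--Schwarz.
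\end{proof}

Write $\theta=\theta(P)$ and let $k\in\{m,4m\}$.
Define $\zeta$ and $a>0$ by
\[
\int\tanh(x-\zeta)\,dL_P(x)=0,\qquad a=\int\tanh'(x-\zeta)\,dL_P(x),
\]
and define $\zeta_k$ and $a_k$ in the same way from $L_{k,P}$.
The function $\tanh$ and its first two derivatives are bounded by one.
We use the following fact twice. Let $F$ be strictly decreasing with $|F''|\le1$, $F'(0)\le-3a/4$ and $|F(0)|<a^2/8$. Then $F'\le-a/2$ on $[-a/4,a/4]$, so $F$ has a zero $u$ with
\begin{equation}
|u|\le2|F(0)|/a .
\label{eq:root}
\end{equation}
For $F(u)=\int\tanh(x-\zeta-u)\,dL_{k,P}(x)$ we have $|F(0)|\le\delta_m$ and $|F'(0)+a|\le\delta_m$. Hence $\zeta_k-\zeta=O(\delta_m)$ and $a_k-a=O(\delta_m)$.

Define
\[
h_u=\kappa_k\{\,\cdot\,;\theta+(\zeta_k+u)/\sqrt k\},\qquad
\varphi_k=h_0^{(1)}/a_k,\qquad \Phi_n=2\varphi_{4m}-\varphi_m .
\]
Then $P^kh_0=0$, $\|\varphi_k\|_P\le1/a_k$ and $\|\varphi_k\|_\infty\le\sqrt k/a_k$.

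\paragraph{The expansion.}
Let $\ell\in\{N,n\}$, so that $k/\ell\to0$, and take $F(u)=U_\ell h_u$. Its zero is $\widehat u=\sqrt k(A_{k,\ell}-\theta)-\zeta_k$.
By Lemma~\ref{lem:hoeffding}(i), both $F(0)$ and $F'(0)+a_k$ are $O_p(\sqrt{k/\ell})$. By \eqref{eq:root}, so is $\widehat u$.
Taylor's formula and Lemma~\ref{lem:hoeffding}(i) now give
$\widehat u=F(0)/a_k+O_p(k/\ell)=\sqrt k\,\mathbb P_\ell\varphi_k+O_p(k/\ell)$. Thus
\[
A_{k,\ell}=\theta+\zeta_k/\sqrt k+\mathbb P_\ell\varphi_k+O_p(\sqrt k/\ell).
\]
In \eqref{eq:agg}, the two bias terms combine to $(\zeta_{4m}-\zeta_m)/\sqrt m=O(\delta_m/\sqrt m)$. This proves \eqref{eq:linear}.
Using $K^2$ random subsets changes $F(0)$ and $F'(0)$ by $O_p(1/K)=O_p(k/n)$, which leaves the argument intact.

\paragraph{The estimated influence function.}
Take $\ell=N$. Then $\widehat\varphi_k=-\widehat h_{\widehat u}/F'(\widehat u)$ and $F'(\widehat u)=-a_k+o_p(1)$.
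Lemma~\ref{lem:hoeffding}(ii) gives $\sd_P(\widehat h_0-a_k\varphi_k)=o_p(1)$.
On the event $|\widehat u|\le1$,
\[
\sd_P(\widehat h_{\widehat u}-\widehat h_0)
\le|\widehat u|^{1/2}\Bigl\{\int_{-1}^1\sd_P^2(\partial_u\widehat h_u)\,du\Bigr\}^{1/2}.
\]
The lemma, applied to the kernel $\partial_uh_u$, bounds the expectation of the integrand by $4$.
Since $\widehat u=o_p(1)$, this proves \eqref{eq:ifest}.

\paragraph{Local orthogonality.}
Let $Q\in\cQ$ satisfy $\chi(Q,P)\le n^{-1/2}$, and put $s=\sqrt{k/n}\asymp K^{-1/2}$.
Uniformly in such $Q$, Condition~\ref{cond}(i) gives
\[
\Delta=\sqrt k\{\theta(Q)-\theta\}=\sqrt k\,Q\psi+o(s)=O(s).
\]
By Condition~\ref{cond}(ii),
\[
Q^kh_0=\int\tanh(x+\Delta-\zeta_k)\,dL_{k,Q}(x)
=\int\tanh(x+\Delta-\zeta)\,dL_P(x)+O(\delta_m)
=a\Delta+O(s^2+\delta_m).
\]
Lemma~\ref{lem:hoeffding}(iii) evaluates the same quantity as $a_k\sqrt k\,Q\varphi_k+O(s^2)$.
Equate the two expressions and divide by $s$. Admissibility gives $s\to0$ and $\delta_m/s\to0$. Since $a_k-a\to0$, we obtain $\sqrt n\,Q(\varphi_k-\psi)\to0$ uniformly, and \eqref{eq:orth} follows. \qed

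\section{Proofs of Theorems~\ref{thm:local} and~\ref{thm:variance}}

\paragraph{Part (a).}
Let $\psi_m$ be $\psi1\{|\psi|\le\sqrt m\}$ minus its mean, and put $g=\Phi_n-\psi_m$.
For some constant $C$ we have $\|g\|_P\le C$ and $|g|\le C\sqrt m$.
Thus $dQ=\{1+g/(C\sqrt n)\}\,dP$ defines a law with $\chi(Q,P)\le n^{-1/2}$.
By \eqref{eq:orth}, $P\{g(\Phi_n-\psi)\}\to0$.
Since $\|\psi_m-\psi\|_P\to0$, it follows that $\|\Phi_n-\psi\|_P\to0$. Now apply \eqref{eq:linear}.

\paragraph{Part (b).}
Projecting $\psi$ onto $\cT_P$ does not change $Q\psi$ for $Q\in\cQ$, so we take $\psi=\psi_P$.

\emph{Step 1: a control variate exists.}
Let $D=\{d(Q-Q')/dP:Q,Q'\in\cP\}$. This is a bounded, convex, symmetric subset of $L_2^0(P)$, and $\osc(f)=\sup_{d\in D}P(fd)$. Consider the seminorm
\[
\mathcal N(g)=\inf_{f\in L_2(P)}\{\|g-f\|_P+\sqrt n\,\osc(f)\}.
\]
Put $g_n=\Phi_n-\psi$. By the Hahn--Banach and Riesz theorems, there is $h\in L_2(P)$ with $P(g_nh)=\mathcal N(g_n)$ and
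\[
P(fh)\le\mathcal N(f)\le\min\{\|f\|_P,\sqrt n\,\osc(f)\}\qquad\text{for all }f\in L_2(P).
\]
Hence $\|h\|_P\le1$ and, by separation, $h$ lies in the closure of $\sqrt nD$.
Take $h_j\in\sqrt nD$ with $h_j\to h$ and $\|h_j\|_P\le2$.
The laws $dQ_j=\{1+\tau h_j/(2\sqrt n)\}\,dP$ belong to $\cQ$ and satisfy $\chi(Q_j,P)\le n^{-1/2}$. Therefore
\[
\mathcal N(g_n)=\lim_jP(g_nh_j)=\lim_j\frac2\tau\sqrt n\,Q_jg_n\le\frac{2\eta_n}\tau\to0 .
\]
So there are nonrandom functions $f_n$ with
\begin{equation}
\|\Phi_n-\psi-f_n\|_P\to0,\qquad\sqrt n\,\osc(f_n)\to0 .
\label{eq:oracle}
\end{equation}

\emph{Step 2: the selected function is as good.}
Since $\E|s_j^2-\sd_P^2(b_j)|\le3j^2/\sqrt N$, summing over $j$ gives
$\max_{j\le N^{1/8}}|s_j-\sd_P(b_j)|=o_p(1)$.
Criterion \eqref{eq:criterion} is continuous in $f$, so its infimum is unchanged if $f$ ranges over all of $L_2(\mu)$.
Evaluate it at a fixed $j$ and at $f=f_n+P\widehat\Phi$.
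By \eqref{eq:ifest}, \eqref{eq:oracle} and the equivalence of norms, the value is
$\sd_P(b_j)+c\|\psi-b_j\|_\mu+o_p(1)$.
As $b_j$ can be arbitrarily close to $\psi$, the infimum is at most $\seff+o_p(1)$.
Put $\widehat r=\widehat\Phi-\widehat f$. Because $\sd_P(\widehat r)\le\sd_P(b_{\widehat\jmath})+c\|\widehat r-b_{\widehat\jmath}\|_\mu$, we obtain
\begin{equation}
\sd_P(\widehat r)+\sqrt n\,\osc(\widehat f)\le\seff+o_p(1).
\label{eq:upper}
\end{equation}

\emph{Step 3: the residual is the canonical gradient.}
Write
\[
\widehat r-\psi=(\widehat\Phi-\Phi_n)+(\Phi_n-\psi-f_n)+f_n-\widehat f .
\]
The seminorm $\osc$ is bounded by a multiple of $\sd_P$. Hence \eqref{eq:ifest}, \eqref{eq:oracle} and \eqref{eq:upper} give $\osc(\widehat r-\psi)=o_p(1)$.
Since $\psi\in\cT_P$, for each $\varepsilon>0$ there are $R<\infty$ and $d\in D$ with $\|\psi-Rd\|_P\le\varepsilon$. Then
\begin{equation}
|\Cov_P(\widehat r-\psi,\psi)|\le R\,\osc(\widehat r-\psi)+\varepsilon\,\sd_P(\widehat r-\psi).
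\label{eq:cov}
\end{equation}
The last standard deviation is at most $2\seff+o_p(1)$, so the covariance is $o_p(1)$. By \eqref{eq:upper},
\[
\sd_P^2(\widehat r-\psi)=\sd_P^2(\widehat r)-\seff^2-2\Cov_P(\widehat r-\psi,\psi)\le o_p(1).
\]
Thus $\sd_P(\widehat r)=\seff+o_p(1)$. A second use of \eqref{eq:upper} gives $\sqrt n\,\osc(\widehat f)=o_p(1)$.

\emph{Step 4: conclusion.}
Let $\mathbb P'$ be the empirical measure of $Z_{N+1},\ldots,Z_n$.
For nonrandom $g$, the difference $(\mathbb P'-\Pn)g$ has mean zero and variance $\sd_P^2(g)\{(n-N)^{-1}-n^{-1}\}$, and $N/n\to0$.
Also $|P\widehat f-\mu\widehat f|\le\osc(\widehat f)$.
Hence \eqref{eq:safe} and \eqref{eq:linear} give
\[
\tS-\theta(P)=\Pn\psi+(\mathbb P'-P)(\Phi_n-\widehat f-\psi)+o_p(n^{-1/2}).
\]
By Step 3 and \eqref{eq:ifest}, $\sd_P(\Phi_n-\widehat f-\psi)=o_p(1)$.
Chebyshev's inequality, conditional on the pilot sample, shows that the middle term is $o_p(n^{-1/2})$.

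\paragraph{Fixed $K$.}
Suppose the last assertion of Theorem~\ref{thm:local} fails.
Then there are $\varepsilon>0$ and $K^{(j)}\uparrow\infty$ such that, for each $j$, $P^n(|R_{n,K^{(j)}}|>\varepsilon)>\varepsilon$ for infinitely many $n$.
Choose increasing such sample sizes $n_j$ with $n_j\ge jK^{(j)}$ and $K^{(j)}\delta^2_{\lfloor n_j/K^{(j)}\rfloor}\le1/j$.
Since $\delta_m$ is nonincreasing, the sequence $K_n=K^{(j)}$ for $n_j\le n<n_{j+1}$ is admissible. This contradicts what was just proved.

\paragraph{Theorem~\ref{thm:variance}.}
The convergence $\sd_P(\widehat r-\psi)\to_p0$ follows from \eqref{eq:ifest} and $\|\Phi_n-\psi\|_P\to0$ in case (a), and from Step 3 in case (b).
Conditional on the pilot sample, Markov's inequality gives $\sd_{\mathbb P'}(\widehat r-\psi)\to_p0$.
Hence $\widehat\sigma=\sd_{\mathbb P'}(\psi)+o_p(1)\to_p\seff$, and Slutsky's lemma gives the coverage. \qed

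\section{Proof of Theorem~\ref{thm:converse}}

\paragraph{Part (a).}
Let $\rho_j(\tau)=\sup_{k\ge j}\sup_{Q\in\cP_\tau}\dBL(L_{k,Q},L_Q)$.
By a diagonal argument, choose $K_n\to\infty$ with $K_n\le n^{1/4}$ eventually and
\[
K_n\,\rho^2_{\lceil n^{1/3}\rceil}(1/l)\to0\qquad\text{for every integer }l\ge2 .
\]
Let $P$ be an interior point of differentiability, and take $\tau=1/l$ with $P\in\cP_{2\tau}$.
By convexity, $\cQ=P+\tau(\cP-\cP)\subset\cP_\tau$.
Let $k\ge m$, let $Q\in\cQ$ satisfy $\chi(Q,P)\le k^{-1/2}$, and put $j=\lceil\sqrt m\rceil$.
Passing from $L_{k,Q}$ to $L_P$ through $L_Q$, $L_{j,Q}$ and $L_{j,P}$ gives
\[
\dBL(L_{k,Q},L_P)\le3\rho_j(\tau)+\chi(Q^j,P^j)+\sqrt j\,|\theta(Q)-\theta(P)| .
\]
Here $\chi^2(Q^j,P^j)\le(1+1/m)^j-1$, and $|\theta(Q)-\theta(P)|=O(m^{-1/2})$ by differentiability.
Therefore $\delta_m\le3\rho_{\lceil\sqrt m\rceil}(\tau)+O(m^{-1/4})$.
Since $m\ge n^{3/4}-1$ eventually, Condition~\ref{cond} holds and $K_n$ is admissible at $P$. Apply Theorem~\ref{thm:local}(b).

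\paragraph{Part (b).}
The functions $\psi_P^2$, $P\in\cP_\tau$, are uniformly $\mu$-integrable, and $P\le c^2\mu$.
By Lindeberg's theorem, a uniformly efficient estimator satisfies \eqref{eq:uniform} with the tight family of limits $N(0,\|\psi_P\|_P^2)$.

For the converse, repeat the proof of (a) along an arbitrary sequence $P=P_n$ in $\cP_{2\tau}$.
The bound on $\delta_m$ and the bounds in Proposition~\ref{prop:linear} depend on $P$ only through $\|\psi_P\|_P$, the remainder in Condition~\ref{cond}(i), and a lower bound for $a$.
The first two are controlled by assumption, and the third by tightness.
The constants in the equivalence of norms depend only on $\tau$ and $c$.

There are two other places where $P$ enters.
In Step 2, compactness allows $b_j$ to be chosen, for a given accuracy, from a finite set that does not depend on $P$.
For \eqref{eq:cov}, note that the functions $\psi_P\,dP/d\mu$ lie in $\cT_\mu$.
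They are relatively compact in $L_2(\mu)$, because the gradients are, and because the densities are uniformly bounded and totally bounded in $L_1(\mu)$.
The sets $\{R\,d(Q-Q')/d\mu:Q,Q'\in\cP\}$ increase with $R$ to a dense subset of $\cT_\mu$.
So for each $\varepsilon$, one value of $R$ serves in \eqref{eq:cov} for all $P\in\cP_{2\tau}$.
The remainder in \eqref{eq:efficient} thus tends to zero in probability along every sequence $P_n$, as required. \qed

\section{Proof of Proposition~\ref{prop:chatterjee}}
Work with $(U,V)$ on the probability scale of $P$, and order the sample by $U$.
Write $G_i=G_{U_i}$ and $e_i=1\{V_i\le\cdot\}-G_i\in L_2[0,1]$.
Under $P$, the $e_i$ are independent and centred given the $U_i$.
For every $\varepsilon>0$, the hypothesis gives $\|G_u-G_{u'}\|_2^2\le\varepsilon|u-u'|^{1/2}+C_\varepsilon|u-u'|$. The spacings sum to at most one, so
\begin{equation}
\sum_{i<n}\|G_{i+1}-G_i\|_2^2=o(\sqrt n)
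\label{eq:spacing}
\end{equation}
uniformly over the design.

\paragraph{Expansion under $P$.}
Put $\lambda(u,v)=1-v+\|G_u\|_2^2-2\int_v^1G_u$. Expanding $|V_i-V_j|=\|1\{V_i\le\cdot\}-1\{V_j\le\cdot\}\|_2^2$ gives
\[
|V_i-V_j|=\lambda(U_i,V_i)+\lambda(U_j,V_j)-2\langle e_i,e_j\rangle
+\|G_i-G_j\|_2^2+2\langle G_i-G_j,e_i-e_j\rangle .
\]
Sum over $j=i+1$. By \eqref{eq:spacing}, the fourth term contributes $o(\sqrt n)$. The fifth is conditionally centred and $1$-dependent, so its sum has variance $o(\sqrt n)$.
Define $W_n(t)=n^{-1}\sum_{i<n}1\{V_i\wedge V_{i+1}<t\le V_i\vee V_{i+1}\}$. Then
\begin{equation}
\int_0^1W_n(t)\,dt=2\Pn\lambda-\frac2n\sum_{i<n}\langle e_i,e_{i+1}\rangle+o_p(n^{-1/2}).
\label{eq:latent}
\end{equation}

Let $F_n$ be the empirical distribution function of the $V_i$, so that $\xiC=1-3\int W_n\,dF_n+O(n^{-2})$.
Put $W(t)=2t-2H(t)$ and $\alpha_n(t)=\sqrt n\{F_n(t)-t\}$. The function $H$ is nondecreasing and $2$-Lipschitz.
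For almost every $t$, the $i$th indicator in $W_n(t)$ has conditional mean
$G_i(1-G_i)+G_{i+1}(1-G_{i+1})+(G_i-G_{i+1})^2$, evaluated at $t$.
The conditional variance of $W_n(t)$ is $O(1/n)$. With \eqref{eq:spacing}, this gives $\E\int|W_n-W|\to0$.
The total variation of $W_n-W$ is at most $6$.
If $\alpha_n^J$ is the linear interpolant of $\alpha_n$ on the grid of mesh $1/J$, integration by parts yields
\[
\Bigl|\int(W_n-W)\,d\alpha_n\Bigr|\le6\|\alpha_n-\alpha_n^J\|_\infty+2J\|\alpha_n\|_\infty\int_0^1|W_n-W| .
\]
Let $n\to\infty$ and then $J\to\infty$. Asymptotic equicontinuity of $\alpha_n$ shows that the left side is $o_p(1)$.
Combining this with \eqref{eq:latent} and collecting the linear terms, we obtain
\begin{equation}
\xiC-\xi(P)=\Pn\psi_\xi+\frac6n\sum_{i<n}\langle e_i,e_{i+1}\rangle+o_p(n^{-1/2}).
\label{eq:chatt}
\end{equation}

\paragraph{Limit under $Q_n$.}
By Cauchy--Schwarz, $Q_n^n(E)\le\{\mathrm e\,P^n(E)\}^{1/2}$ for every event $E$. Hence convergence in probability transfers from $P^n$ to $Q_n^n$, and \eqref{eq:chatt} still holds.
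Let $\gamma(u)$ be the total variation distance between the conditional laws of $V$ given $U=u$ under $Q_n$ and under $P$.
The $Q_n$-average of the squared conditional Hellinger distance is at most four times the squared joint one, so $Q_n\gamma^2\le4/n$.

Put $\bar\psi_n(u)=\E_{Q_n}(\psi_\xi\mid U=u)$. Up to $o_p(1)$, the statistic in the proposition is
\[
\frac1{\sqrt n}\sum_i\{\bar\psi_n(U_i)-Q_n\psi_\xi\}
+\frac1{\sqrt n}\sum_{i<n}\{\psi_\xi(U_i,V_i)-\bar\psi_n(U_i)+6\langle e_i,e_{i+1}\rangle\}.
\]
The first term is a normalized sum of bounded i.i.d.\ variables and converges to $N[0,\Var_P\{\E_P(\psi_\xi\mid U)\}]$.
Given the $U_i$, the second has bounded $1$-dependent summands.
Its conditional mean is at most $6n^{-1/2}\sum_i\gamma(U_i)^2=o_p(1)$ in absolute value.
Its conditional variance differs by $O\{n^{-1}\sum_i\gamma(U_i)\}=o_p(1)$ from its value under the conditional laws of $P$, which is
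\[
\frac1n\sum_{i<n}\Bigl\{\Var_P(\psi_\xi\mid U=U_i)+36\iint\Gamma_{U_i}\Gamma_{U_{i+1}}\Bigr\}.
\]
The $L_2$ distance between $\Gamma_u$ and $\Gamma_{u'}$ is $O(\|G_u-G_{u'}\|_2)$. By \eqref{eq:spacing} and the law of large numbers, the last display tends in probability to $\E_P\Var_P(\psi_\xi\mid U)+9\nu$.
The central limit theorem for bounded $1$-dependent arrays shows that the conditional characteristic function of the second term converges in probability to the corresponding normal one.
The two terms are therefore asymptotically independent, and their variances add to $\|\psi_\xi\|_P^2+9\nu$.

Since $Q_n$ was arbitrary, Condition~\ref{cond} holds on $\{Q:\chi(Q,P)\le1\}$ for $\theta(Q)=\xi(P)+Q\psi_\xi$. Theorem~\ref{thm:local}(a) gives the last assertion. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
\paragraph{The models.}
A continuous function with integral zero satisfies $\|f\|_\infty\le[f]$, so all densities in $\cP^{(1)}$ lie in $(1/2,3/2)$.
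The model is convex, and $P_f\in\cP^{(1)}_\tau$ for $\tau<1/2-[f]$.
Here $G_u(v)=v+f(u)v(1-v)$. Writing $\xi_f=\xi(P_f)$, direct integration gives
\[
P_{f+h}\psi_\xi=\tfrac25\int fh,\qquad
\xi_{f+h}-\xi_f-P_{f+h}\psi_\xi=\tfrac15\|h\|_2^2\asymp\chi^2(P_{f+h},P_f),
\]
where $\psi_\xi$ is computed at $P_f$. Together with Proposition~\ref{prop:chatterjee}, this verifies Condition~\ref{cond}.

In $\cP^{(2)}$, put $\beta_f=1/2+\xi_f$ and $v_f=\beta_f(1-\beta_f)$.
The parameter equals $\E B-1/2$, so it is linear, and uniform normality follows from the Berry--Esseen theorem.
Let $\psi_0$ be the canonical gradient at $P_f$ in $\cP^{(1)}$.
The tangent space of $\cP^{(2)}$ consists of the functions $g+P_f(\psi_0g)(B-\beta_f)/v_f$ with $g\in\cT_{P_f}$.
Both $\psi_0$ and $B-\beta_f$ are gradients. The combination
\[
(1-w)\psi_0+w(B-\beta_f),\qquad w=\frac{P_f\psi_0^2}{P_f\psi_0^2+v_f}<1,
\]
lies in the tangent space, and is therefore the canonical gradient.

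An estimator in $\cP^{(1)}$ is an estimator in $\cP^{(2)}$ that ignores $B$. Both parts thus follow from one claim.
\emph{Suppose that at each Lipschitz $f\in\cF$ an estimator $S_n$ is asymptotically linear with influence function $\phi(U,V)+w(B-\beta_f)$, where $\phi\in L_2^0(P_f)$ and $w\ne1$ may depend on $f$. Then $\sqrt n(S_n-\xi_f)$ is not tight at some $f\in\cF$.}
Below, $\Pr_f$ refers to sampling from the member of $\cP^{(2)}$ indexed by $f$.

\paragraph{One perturbation.}
Fix a Lipschitz $f\in\cF$, a number $0<\varepsilon<1/2-[f]$ and $R>0$.
We show that for all large $n$ there is a Lipschitz $h$ with $\int h=0$, $[h]\le\varepsilon$ and
\begin{equation}
\Pr\nolimits_{f+h}(\sqrt n\,|S_n-\xi_{f+h}|>R)>1/2 .
\label{eq:hump}
\end{equation}
For constants $C$ and $J$ chosen below, let $\alpha^2=C/\sqrt n$ and $M=\lceil n/J\rceil$.
Take independent uniform signs $\omega_1,\ldots,\omega_M$, and put $h_\omega(u)=\alpha\,\omega_l\sin(2\pi Mu)$ on $[(l-1)/M,l/M]$.
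Then $[h_\omega]\le2\pi\alpha M^{1/4}\to2\pi\sqrt C\,J^{-1/4}$.
Because $f$ is Lipschitz, $\int fh_\omega=O(\alpha/M)$. Hence, uniformly in $\omega$,
\[
\Delta_\omega=\xi_{f+h_\omega}-\xi_f=\frac C{10\sqrt n}+o(n^{-1/2}).
\]
The likelihood ratio of the mixture over $\omega$ with respect to $\Pr_f$ has second moment
\[
\E_{\omega,\omega'}\Bigl[\Bigl(1+\sum_l\omega_l\omega_l'\gamma_l\Bigr)^n
\bigl(1+\Delta_\omega\Delta_{\omega'}/v_f\bigr)^n\Bigr],
\]
where $\omega'$ is an independent copy of $\omega$ and the constants $\gamma_l$ lie in $[0,\alpha^2/M]$.
The second factor is bounded in $n$. The first has expectation at most $\prod_l\cosh(n\gamma_l)\le\exp(C^2J/2)$.
So the mixture is contiguous to $\Pr_f$, and the linear expansion of $S_n$ at $f$ persists under it. Jointly with $\omega$, we have
\[
\sqrt n(S_n-\xi_{f+h_\omega})
=\sqrt n\,\Pn\phi+w\sqrt n(\Pn B-\beta_{f+h_\omega})-(1-w)C/10+o_p(1).
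\]
Cauchy--Schwarz on each cell gives
$n\,\E_\omega(P_{f+h_\omega}\phi)^2\le(n\alpha^2/M)\iint\phi^2\to0$.
The sum of the first two terms therefore has second moment at most $3P_f\phi^2+w^2/4+o(1)$, and the limit of this bound does not involve $C$ or $J$.
Choose $C$ so large that, by Chebyshev's inequality, the mixture probability of the event in \eqref{eq:hump} eventually exceeds $3/4$.
Then choose $J$ so that $2\pi\sqrt C\,J^{-1/4}<\varepsilon$.
For each large $n$, some value of $\omega$ satisfies \eqref{eq:hump}.

\paragraph{Iteration.}
Start with $f_0=0$ and $n_0=1$.
Given $f_{j-1}$ and $n_{j-1}$, apply \eqref{eq:hump} with $R=j$ and $\varepsilon=2^{-j-3}/n_{j-1}$. This gives $n_j>n_{j-1}$ and a Lipschitz function $f_j=f_{j-1}+h_j$.
The $f_j$ converge uniformly and in the seminorm $[\,\cdot\,]$ to a function $f$ with $[f]\le1/8$.
A limit of Lipschitz functions in this seminorm has modulus of continuity $o(|u-u'|^{1/4})$, so $f\in\cF$.
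Moreover $n_j\|f-f_j\|_\infty\le2^{-j-3}$.
Hence the laws of $n_j$ observations under $f$ and $f_j$ have total variation distance tending to zero, and $\sqrt{n_j}\,|\xi_f-\xi_{f_j}|\to0$. It follows that
\[
\liminf_j\ \Pr\nolimits_f(\sqrt{n_j}\,|S_{n_j}-\xi_f|>j-1)\ge1/2,
\]
which proves the claim. \qed

\begin{thebibliography}{99}\small
\bibitem[Abadie and Imbens(2006)]{abadie2006}
A.~Abadie and G.~W. Imbens. Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74, 2006.

\bibitem[Berrett et~al.(2019)]{berrett2019}
T.~B. Berrett, R.~J. Samworth, and M.~Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.}, 47, 2019.

\bibitem[Bickel et~al.(1993)]{bkrw1993}
P.~J. Bickel, C.~A.~J. Klaassen, Y.~Ritov, and J.~A. Wellner. \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.

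\bibitem[Bickel and Ritov(1988)]{bickel1988}
P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.

\bibitem[Cai and Low(2006)]{cai2006}
T.~T. Cai and M.~G. Low. Optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.}, 34, 2006.

\bibitem[Chatterjee(2021)]{chatterjee2021}
S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116, 2021.

\bibitem[Dette and Han(2026)]{dette2026}
H.~Dette and F.~Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421, 2026.

\bibitem[Donoho and Liu(1991)]{donoho1991}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III. \emph{Ann. Statist.}, 19, 1991.

\bibitem[Efron and Stein(1981)]{efron1981}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9, 1981.

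\bibitem[Friedman and Hall(2007)]{friedman2007}
J.~H. Friedman and P.~Hall. On bagging and nonlinear estimation. \emph{J. Statist. Plann. Inference}, 137, 2007.

\bibitem[H\'ajek(1970)]{hajek1970}
J.~H\'ajek. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete}, 14, 1970.

\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Klaassen(1987)]{klaassen1987}
C.~A.~J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.}, 15, 1987.

\bibitem[Klein et~al.(2025)]{klein2025}
T.~Klein, A.~Lagnoux, P.~Rochet, and T.~M.~N. Nguyen. Asymptotic efficiency for Sobol' and Cram\'er--von Mises indices under two designs of experiments. Preprint, 2025.

\bibitem[Lin et~al.(2023)]{lin2023}
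Z.~Lin, P.~Ding, and F.~Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica}, 91, 2023.

\bibitem[Lin and Han(2022)]{linhan2022}
Z.~Lin and F.~Han. Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031, 2022.

\bibitem[Minsker(2024)]{minsker2024}
S.~Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. \emph{Math. Stat. Learn.}, 7, 2024.

\bibitem[Ngou et~al.(2026)]{ngou2026}
M.~H. Ngou, Y.~Li, Z.~Lin, and Z.~Cai. BRACE: Blockwise rank aggregation for correlation estimation. arXiv:2609.28269, 2026.

\bibitem[Ritov and Bickel(1990)]{ritov1990}
Y.~Ritov and P.~J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18, 1990.

\bibitem[Schick(1986)]{schick1986}
A.~Schick. On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 14, 1986.

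\bibitem[Schucany et~al.(1971)]{schucany1971}
W.~R. Schucany, H.~L. Gray, and D.~B. Owen. On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.}, 66, 1971.

\bibitem[van~der Vaart(1991)]{vdv1991}
A.~W. van~der Vaart. On differentiable functionals. \emph{Ann. Statist.}, 19, 1991.

\bibitem[van~der Vaart(1998)]{vdv1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wager and Athey(2018)]{wager2018}
S.~Wager and S.~Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.}, 113, 2018.
\end{thebibliography}
\end{document}
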